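# Zero Constraint Violation for the Conservative Natural Policy Gradient Primal-Dual Algorithm via a Uniform Bound on the Lagrange Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Bai, Bedi, and Aggarwal (2023) on discounted constrained Markov decision processes with general policy parametrization. It states that their conservative natural policy gradient algorithm is $\epsilon$-optimal up to approximation error, with zero constraint violation, after $\mathcal O(\epsilon^{-4})$ trajectories. We give a self-contained proof of about one page that uses no regret bound, no analysis of stochastic gradient descent, and no duality. Following an observation of Naskar et al. (2026) on unconstrained problems, we show that the hypotheses control the Lagrange function uniformly over the policy class. Evaluating this bound at extreme multipliers gives both conclusions for every iterate. We take the transfer-error hypothesis at the policy where the original proof applies it. Its printed wording names a different policy, and we show by example that this wording does not suffice.

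## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes a discounted reward while keeping other discounted quantities nonnegative. Large problems call for parametrized policies, and both the objective and the feasible set are then nonconvex in the parameter.

Bai, Bedi, and Aggarwal (2023), cited below as BBA, treat this setting with the Conservative Natural Policy Gradient Primal-Dual Algorithm (C-NPG-PDA). Their analysis has fourteen lemmas. It combines a rate for stochastic gradient descent (SGD), a stationarity bound, a regret bound based on Kullback–Leibler (KL) divergence, a linear program over occupancy measures, and strong duality. This raises a question: *how much of this machinery does the theorem need?*

It needs none of it, because the hypotheses already force the conclusion at every parameter. The contributions are as follows.

- We prove the main theorem of BBA from two classical identities and one short lemma (Theorem 1). Appendices A–C contain the entire proof.
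- The conclusion is stronger. It holds for each iterate of each run, with any step sizes and sample sizes. BBA's second approximation assumption and its error term are not needed.
- We resolve a mismatch in BBA. Their transfer error is defined at the optimum of the original problem but applied at the optimum of the conservative problem. Theorem 1 covers the version that is applied. Under the printed version the objective bound always holds, and zero violation holds for small approximation errors (Theorem 2) but can fail otherwise (Section 6).

| Analysis | Main ingredients | Guarantee is for |
|---|---|---|
| BBA | SGD rate, stationarity, KL regret, dual iterates, strong duality | expected average |
| D. Ding et al. (2022) | SGD rate, KL regret, dual iterates, strong duality | expected average |
| Mondal and Aggarwal (2024) | accelerated SGD rate, KL regret, dual iterates | expected average |
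| **This work** | gradient domination, one penalized maximization | **every iterate** |

*Table 1: Analyses of natural policy gradient primal-dual methods with general parametrization. The middle rows concern related algorithms.*

## 2 Related Work

**Policy Gradient without Constraints:** Agarwal et al. (2021) analyzed the natural policy gradient (NPG) through the transferred approximation error, and Liu et al. (2020) paired that error with a non-degenerate Fisher matrix. Y. Ding, Zhang, and Lavaei (2022, Lemma 4.7) deduced gradient domination from this pair of assumptions.

The closest work to ours is Naskar et al. (2026, Theorem 3.5 and Corollary 3.6). They combine gradient domination with the variational principle of Ekeland (1974). In an unconstrained problem, they conclude that every policy in the class is already optimal up to the approximation error. Our Lemma 2 is their argument, applied to the Lagrange function with both signs and an arbitrary reference policy, and we claim no credit for that mechanism. What we add is the control of the constraints, the resulting proof of BBA's theorem, Theorem 2, and the example.

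**Policy Gradient with Constraints:** The NPG primal-dual method is due to D. Ding et al. (2020). BBA combined it with the constraint tightening of Akhtar, Bedi, and Rajawat (2021). D. Ding et al. (2022) also obtain $\mathcal O(\epsilon^{-4})$ samples and discuss zero violation for small approximation error. Mondal and Aggarwal (2024) reach $\tilde{\mathcal O}(\epsilon^{-2})$ samples for approximate feasibility with an accelerated inner loop. All of these proofs follow the primal and dual iterates over time.

## 3 Problem Formulation

A CMDP has measurable state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. The reward $r$ takes values in $[0,1]$, and the constraint functions $g^1,\dots,g^I$ take values in $[-1,1]$. Write $H=1/(1-\gamma)$.

For a stationary policy $\pi$ and a bounded function $h(s,a)$, let $V_h^\pi(s)$ and $Q_h^\pi(s,a)$ be the expectations of $\sum_{t\ge0}\gamma^th(s_t,a_t)$ started from $s$ and from $(s,a)$. Define
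$$A_h^\pi=Q_h^\pi-V_h^\pi,\qquad J_h(\pi)=\mathbf E_{s\sim\rho}V_h^\pi(s),\qquad \nu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_{\rho,\pi}(s_t,a_t).$$
The problem is
$$\max_\pi\ J_r(\pi)\quad\text{subject to}\quad J_{g^i}(\pi)\ge0\ \text{ for all } i\in[I],\tag{1}$$
and $\pi^*$ denotes an optimal policy. Our assumptions are numbered as in BBA.

**Assumption 1 (Slater condition).** Some policy $\bar\pi$ satisfies $J_{g^i}(\bar\pi)\ge\varphi>0$ for all $i$.

## 4 Proposed Approach

### 4.1 Value Function and Its Gradient

For $\theta\in\mathbb R^d$, let $\pi_\theta(\cdot|s)$ be a positive density with respect to a fixed measure on $\mathcal A$. Its score is $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. We abbreviate $\pi_\theta$ to $\theta$ in $J_h$, $V_h$, $Q_h$, $A_h$ and $\nu$. The best value in (1) among parametrized policies is written $J_r(\theta^*)$.

**Assumption 2.** For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le M\|\theta-\theta'\|$.

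We use the performance difference identity (Kakade and Langford 2002) and the policy gradient theorem (Sutton et al. 2000). Appendix A proves both.

**Lemma 1.** *Under Assumption 2, for bounded $h$ the map $\theta\mapsto J_h(\theta)$ is differentiable, and for every policy $\pi$,*
$$J_h(\pi)-J_h(\theta)=H\,\mathbf E_{\nu^\pi}[A_h^\theta],\tag{2}$$
$$\nabla J_h(\theta)=H\,\mathbf E_{\nu^\theta}[A_h^\theta\,\psi_\theta].\tag{3}$$

### 4.2 The Conservative Primal-Dual Method

The conservative problem with margin $\kappa$ is
$$\max_\pi\ J_r(\pi)\quad\text{subject to}\quad J_{g^i}(\pi)\ge\kappa\ \text{ for all } i\in[I].\tag{4}$$
Put $\Lambda=2H/\varphi$. For $\lambda\in[0,\Lambda]^I$, the Lagrange function $J_L(\cdot,\lambda)$ and its advantage $A^\theta_\lambda$ are $J_h$ and $A_h^\theta$ for $h=r+\sum_i\lambda_ig^i$. The compatible approximation error under a policy $\pi$ is
$$L_\pi(\omega,\theta,\lambda)=\mathbf E_{\nu^\pi}\Big[\big((1-\gamma)\,\omega^\top\psi_\theta-A_\lambda^\theta\big)^2\Big].$$
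The NPG direction $\omega_*^{\theta,\lambda}$ is the minimizer of $L_{\pi_\theta}(\cdot,\theta,\lambda)$.

C-NPG-PDA starts from $\theta^0=0$ and $\lambda^0=0$. In round $k$ it starts at $\omega=0$ and takes $N$ SGD steps
$$\omega\leftarrow\omega-2\alpha(1-\gamma)\big((1-\gamma)\,\omega^\top\psi_{\theta^k}(s,a)-\hat A\big)\psi_{\theta^k}(s,a).\tag{5}$$
Here $(s,a)\sim\nu^{\theta^k}$ and $\hat A=\hat Q-\hat V$. The estimates $\hat Q$ and $\hat V$ sum $r+\sum_i\lambda_i^kg^i$ over independent rollouts of geometric length, started from $(s,a)$ and from $s$. With $\omega^k$ the average of the SGD iterates and $\hat J_{g^i}$ an average of $N$ rollouts, the updates are
$$\theta^{k+1}=\theta^k+\eta_1\omega^k,\qquad \lambda_i^{k+1}=\mathcal P_{[0,\Lambda]}\big(\lambda_i^k-\eta_2(\hat J_{g^i}(\theta^k)-\kappa)\big).$$

Our approach is to bound $J_L(\theta,\lambda)$ for all $\theta$ at once. The only fact about the algorithm used in the proof is that its iterates lie in $\mathbb R^d$.

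## 5 Convergence Results

**Assumption 3.** There is $\mu_F>0$ such that $F(\theta):=\mathbf E_{\nu^\theta}[\psi_\theta\psi_\theta^\top]\succeq\mu_F\mathbf I_d$ for all $\theta\in\mathbb R^d$.

**Assumption 4.** A fixed *reference policy* $\pi^\circ$ satisfies $L_{\pi^\circ}(\omega_*^{\theta,\lambda},\theta,\lambda)\le\epsilon_{\rm bias}$ for all $\theta$ and all $\lambda\in[0,\Lambda]^I$.

**Remark 1 (reference policy).** BBA print Assumption 4 with $\pi^\circ=\pi^*$. They use it in step (d) of the proof of their Lemma 3, where $\pi^\circ$ is the optimal policy of the conservative problem (4). We allow any policy that is feasible for (4), inside or outside the class. Section 5.2 treats the printed wording. The error is continuous in $\lambda$, so their range $(0,\Lambda]$ and our $[0,\Lambda]$ give the same assumption.

**Remark 2 (parameter set).** BBA state Assumption 3 on $\mathbb R^d$ and the others on a parameter set $\Theta$ that they do not specify. Their update has no projection onto $\Theta$, so we take $\Theta=\mathbb R^d$, as Mondal and Aggarwal (2024) do explicitly. When $\inf r>0$, no smaller convex set contains the iterates almost surely (Appendix E).

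### 5.1 Global Guarantee for the NPG Primal-Dual Method

Theorem 1 of BBA uses the parameters
$$\begin{gathered}\eta_1=\frac{\mu_F^2}{4G^2(MH^2+2G^2H^3)},\quad \eta_2=\frac1{\sqrt K},\quad K=\mathcal O\Big(\frac{I^2H^4}{\varphi^2\epsilon^2}\Big),\quad N=\mathcal O\Big(\frac{I^2\Lambda^2H^2}{\epsilon^2}\Big),\\ \kappa=\varphi\sqrt{\epsilon_{\rm bias}}+\frac{\varphi\,\epsilon_{K,N}}{H}+\frac{2IH}{\sqrt K}\Big(\varphi+\frac1\varphi\Big),\end{gathered}\tag{6}$$
where $\epsilon_{K,N}\ge0$ tends to zero as $K,N\to\infty$. It asserts that
$$\begin{gathered}\frac1K\sum_{k=0}^{K-1}\big(J_r(\theta^*)-J_r(\theta^k)\big)\le\mathcal O\big(H\sqrt{\epsilon_{\rm bias}}\big)+\mathcal O\big(H^2\epsilon_{\rm bias2}\big)+\mathcal O(\epsilon),\\ \frac1K\sum_{k=0}^{K-1}J_{g^i}(\theta^k)\ge0\quad\text{for all } i\in[I],\end{gathered}\tag{7}$$
where $\epsilon_{\rm bias2}\ge0$ comes from Assumption 5 below. We derive (7) from one lemma, proved in Appendix B.

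**Lemma 2.** *Under Assumptions 2–4, for all $\theta\in\mathbb R^d$ and $\lambda\in[0,\Lambda]^I$,*
$$|J_L(\theta,\lambda)-J_L(\pi^\circ,\lambda)|\le H\sqrt{\epsilon_{\rm bias}}.$$

The idea is that the NPG direction vanishes at a stationary point, so there Assumption 4 bounds the advantage itself. This applies to minima as well as maxima, and so it bounds every value in between. The main result follows by taking $\lambda=0$ and $\lambda=\Lambda e_i$, where $e_i$ is the $i$th unit vector (Appendix C).

**Theorem 1.** *Let Assumptions 2–4 hold with a reference policy that is feasible for (4), and let $\kappa\ge\varphi\sqrt{\epsilon_{\rm bias}}$. Then for every $\theta\in\mathbb R^d$ and $i\in[I]$,*
$$J_r(\theta^*)-J_r(\theta)\le\frac{2\sqrt{\epsilon_{\rm bias}}}{1-\gamma},\qquad J_{g^i}(\theta)\ge\kappa-\varphi\sqrt{\epsilon_{\rm bias}}\ge0.$$
*In particular, every run of C-NPG-PDA with the parameters (6) satisfies (7).*

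**Remark 3.** The theorem applies to $\theta^0$. Under these hypotheses, therefore, (7) is true but certifies no progress over the initial policy. This is the constrained counterpart of the limitation found by Naskar et al. (2026).

### 5.2 Arbitrary Reference Policy

The next result is not needed for Theorem 1. It covers the printed choice $\pi^\circ=\pi^*$, and it compares with the optimum over all policies. It uses BBA's last assumption, which they phrase through occupancy vectors on finite spaces.

**Assumption 5.** The spaces $\mathcal S$ and $\mathcal A$ are finite. For each stationary $\pi$ there is a $\theta$ with $|\pi(a|s)-\pi_\theta(a|s)|\le\epsilon_{\rm bias2}$ for all actions $a$ and all states $s$ that $\pi$ visits.

**Theorem 2.** *Let Assumptions 1–5 hold with any reference policy. Then for every $\theta\in\mathbb R^d$ and $i\in[I]$,*
$$J_r(\pi^*)-J_r(\theta)\le2H\sqrt{\epsilon_{\rm bias}}+H^2\epsilon_{\rm bias2},\qquad J_{g^i}(\theta)\ge\varphi\big(1-2\sqrt{\epsilon_{\rm bias}}\big)-2H^2\epsilon_{\rm bias2}.$$
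*Thus the objective bound in (7) always holds, and zero violation holds whenever $\sqrt{\epsilon_{\rm bias}}+H^2\epsilon_{\rm bias2}/\varphi\le1/2$.*

The proof is in Appendix D.

## 6 Example

We show that with $\pi^\circ=\pi^*$, Assumptions 1–5 alone do not give zero violation. The failure occurs even though the class contains a Slater policy and $\kappa<\varphi$.

Take two absorbing states $x_1,x_2$ with $\rho=(0.9,0.1)$, three actions, one constraint, and $d=1$. Set $r=g=0$ at $x_2$, and
$$r(x_1,\cdot)=(1,0,1),\qquad g(x_1,\cdot)=(\tfrac14,\,1,\,-\tfrac18),$$
$$\pi_\theta(\cdot|x_1)=\tfrac1{20}(2,\ 9-8\cos\theta,\ 9+8\cos\theta),\qquad \pi_\theta(\cdot|x_2)=\tfrac1{20}(2,\ 9-8\sin\theta,\ 9+8\sin\theta).$$
Then $J_g(\theta)=0.9H(67-72\cos\theta)/160$. The assumptions hold as follows.

1. At $\cos\theta=-1$ we have $J_g>3H/4$. Take $\varphi=3H/4$, so that $\Lambda=8/3$.
2. The scores are smooth and periodic in $\theta$, hence bounded and Lipschitz.
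3. We have $F(\theta)\ge0.1\sum_{s,a}(\partial_\theta\pi_\theta(a|s))^2=0.032$.
4. Always playing the first action is feasible and has the largest possible reward. Take this policy as $\pi^*$. The first action has score zero, and its advantage at $x_2$ is zero. At $x_1$ its advantage is affine in $\lambda$, equal to $(9-8\cos\theta)/20$ at $\lambda=0$ and to $\frac45\cos\theta$ at $\lambda=\Lambda$. So $\epsilon_{\rm bias}=0.85^2$ is valid.
5. Take $\epsilon_{\rm bias2}=1$.

The margin in (6) tends to $0.85\varphi$, so (4) is strictly feasible within the class for large $K$ and $N$. At $\theta=0$, however, the score vanishes at $x_1$ and $\hat A$ vanishes at $x_2$. The step (5) therefore never leaves $\omega=0$, whatever the multiplier. Hence $\theta^k=0$ and $J_g(\theta^k)=-0.9H/32<0$ for all $k$.

## 7 Conclusion

The guarantee for C-NPG-PDA follows from a uniform bound on the Lagrange function. The zero multiplier controls the objective. The largest multiplier controls each constraint to within $\varphi\sqrt{\epsilon_{\rm bias}}$, which is exactly the first term of BBA's margin $\kappa$.

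The proof depends on the hypotheses holding at every parameter. It says nothing about variants that impose them only along the iterates or on a proper subset of $\mathbb R^d$. For those variants, regret analyses such as the ones in Table 1 remain the available tool.

## References

Agarwal, A.; Kakade, S. M.; Lee, J. D.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.

Akhtar, Z.; Bedi, A. S.; and Rajawat, K. 2021. Conservative stochastic optimization with expectation constraints. *IEEE Transactions on Signal Processing* 69.

Bai, Q.; Bedi, A. S.; and Aggarwal, V. 2023. Achieving zero constraint violation for constrained reinforcement learning via conservative natural policy gradient primal-dual algorithm. *AAAI*. We follow the revised version, arXiv:2206.05850.

Ding, D.; Zhang, K.; Başar, T.; and Jovanović, M. R. 2020. Natural policy gradient primal-dual method for constrained Markov decision processes. *NeurIPS*.

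Ding, D.; Zhang, K.; Duan, J.; Başar, T.; and Jovanović, M. R. 2022. Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs. arXiv:2206.02346.

Ding, Y.; Zhang, J.; and Lavaei, J. 2022. On the global optimum convergence of momentum-based policy gradient. *AISTATS*. arXiv:2110.10116.

Ekeland, I. 1974. On the variational principle. *Journal of Mathematical Analysis and Applications* 47.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Liu, Y.; Zhang, K.; Başar, T.; and Yin, W. 2020. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*.

Mondal, W. U.; and Aggarwal, V. 2024. Sample-efficient constrained reinforcement learning with general parameterization. *NeurIPS*. arXiv:2405.10624.

Naskar, A.; Saxena, N.; Ganesh, S.; Mondal, W. U.; and Aggarwal, V. 2026. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.

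Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Sutton, R. S.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS* 12.

## Appendix A: Proof of Lemma 1

Write $V=V_h^\theta$ and $A=A_h^\theta$. Both are bounded. Along a trajectory of $\pi$, the conditional mean of $h(s_t,a_t)+\gamma V(s_{t+1})-V(s_t)$ given $(s_t,a_t)$ is $A(s_t,a_t)$. Multiply by $\gamma^t$, sum over $t$, and take expectations. The terms in $V$ telescope to $-V(s_0)$, which gives (2).

By Assumption 2, $\pi_{\theta+u}/\pi_\theta=1+u^\top\psi_\theta+\mathcal O(\|u\|^2)$ as $u\to0$, uniformly in $(s,a)$. Also, $A(s,\cdot)$ has mean zero under $\pi_\theta(\cdot|s)$. So (2) with $\pi=\pi_{\theta+u}$ gives
$$J_h(\theta+u)-J_h(\theta)=u^\top\sum_{t\ge0}\gamma^t\,\mathbf E_{\pi_{\theta+u}}[b(s_t)]+\mathcal O(\|u\|^2),\qquad b(s)=\mathbf E_{a\sim\pi_\theta(\cdot|s)}[A\psi_\theta].$$
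The function $b$ is bounded. The law of $s_t$ under $\pi_{\theta+u}$ has density between $e^{-tG\|u\|}$ and $e^{tG\|u\|}$ with respect to its law under $\pi_\theta$. By dominated convergence, the sum tends to $H\,\mathbf E_{\nu^\theta}[A\psi_\theta]$ as $u\to0$. This proves differentiability and (3). ∎

## Appendix B: Proof of Lemma 2

Fix $\lambda$ and let $f(x)=J_L(x,\lambda)-J_L(\pi^\circ,\lambda)$ for $x\in\mathbb R^d$. This function is bounded and differentiable.

**Bound in terms of the gradient.** Let $\omega=\omega_*^{x,\lambda}$. Its normal equations are $(1-\gamma)F(x)\omega=\mathbf E_{\nu^x}[A_\lambda^x\psi_x]$. By (3) they read $F(x)\omega=\nabla f(x)$, so $\|\omega\|\le\|\nabla f(x)\|/\mu_F$ by Assumption 3. Now (2), the Cauchy–Schwarz inequality and Assumptions 2 and 4 give
$$\begin{aligned}|f(x)|=H\,\big|\mathbf E_{\nu^{\pi^\circ}}[A_\lambda^x]\big|&\le H\,\mathbf E_{\nu^{\pi^\circ}}\big|A_\lambda^x-(1-\gamma)\,\omega^\top\psi_x\big|+G\|\omega\|\\&\le H\sqrt{\epsilon_{\rm bias}}+\frac G{\mu_F}\|\nabla f(x)\|.\end{aligned}\tag{8}$$

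**Removing the gradient.** Fix $\theta$ and $\delta>0$, and choose $\sigma\in\{-1,1\}$ with $\sigma f(\theta)=|f(\theta)|$. The function
$$x\mapsto\sigma f(x)-\delta\|x-\theta\|$$
is continuous and tends to $-\infty$ as $\|x\|\to\infty$, so it has a maximizer $y$.

Comparing $y$ with $\theta$ gives $|f(\theta)|\le\sigma f(y)$. Comparing $y$ with $y+u$ gives $\sigma f(y+u)-\sigma f(y)\le\delta\|u\|$ for all $u$, so $\|\nabla f(y)\|\le\delta$. Applying (8) at $y$ yields
$$|f(\theta)|\le|f(y)|\le H\sqrt{\epsilon_{\rm bias}}+G\delta/\mu_F.$$
Let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 1

**Analysis of the objective.** Lemma 2 with $\lambda=0$ gives, for all $\theta$,
$$|J_r(\theta)-J_r(\pi^\circ)|\le H\sqrt{\epsilon_{\rm bias}}.\tag{9}$$
Hence any two parametrized policies differ in reward value by at most $2H\sqrt{\epsilon_{\rm bias}}$.

**Analysis of the constraints.** We have $\Lambda J_{g^i}=J_L(\cdot,\Lambda e_i)-J_L(\cdot,0)$. Applying Lemma 2 to both terms gives, for all $\theta$,
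$$|J_{g^i}(\theta)-J_{g^i}(\pi^\circ)|\le\frac{2H\sqrt{\epsilon_{\rm bias}}}{\Lambda}=\varphi\sqrt{\epsilon_{\rm bias}}.\tag{10}$$
Since $J_{g^i}(\pi^\circ)\ge\kappa$, it follows that $J_{g^i}(\theta)\ge\kappa-\varphi\sqrt{\epsilon_{\rm bias}}\ge0$.

**Final bound.** The margin in (6) is at least $\varphi\sqrt{\epsilon_{\rm bias}}$. Averaging the two bounds over $\theta^0,\dots,\theta^{K-1}$ gives (7). ∎

## Appendix D: Proof of Theorem 2

Let $h$ take values in an interval of length $\ell$. A finite discounted MDP has a deterministic stationary policy $\pi$ that maximizes $J_h$ over all policies (Puterman 1994, Theorem 6.2.10). Let $\theta'$ approximate $\pi$ as in Assumption 5. If $\pi$ visits $s$ and plays $a$ there, then $\pi_{\theta'}(a|s)\ge1-\epsilon_{\rm bias2}$, so
$$A_h^{\theta'}(s,a)=\sum_{a'\ne a}\pi_{\theta'}(a'|s)\big(Q_h^{\theta'}(s,a)-Q_h^{\theta'}(s,a')\big)\le\ell H\epsilon_{\rm bias2}.$$
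By (2), $J_h(\theta')\ge J_h(\pi)-\ell H^2\epsilon_{\rm bias2}$. The bounds (9) and (10) did not use feasibility of $\pi^\circ$, so they apply here.

- For $h=r$, we have $\ell=1$ and $J_r(\pi)\ge J_r(\pi^*)$. By (9), $J_r(\theta)\ge J_r(\theta')-2H\sqrt{\epsilon_{\rm bias}}$.
- For $h=g^i$, we have $\ell=2$ and $J_{g^i}(\pi)\ge\varphi$ by Assumption 1. By (10), $J_{g^i}(\theta)\ge J_{g^i}(\theta')-2\varphi\sqrt{\epsilon_{\rm bias}}$.

Combining the inequalities in each case proves the theorem. ∎

## Appendix E: Proof of the Claim in Remark 2

Let $\inf r>0$, and suppose that a convex set $\Theta\ne\mathbb R^d$ contains $\theta^1$ almost surely. Then $\Theta$ lies in a half-space $\{x:v^\top x\le\beta\}$ with $v\ne0$.

Consider the last SGD step that enters the average $\omega^0$. Condition on all earlier samples and on the pair $(s,a)$ drawn in that step. By (5), $\theta^1=u+c\hat A\,\psi_0(s,a)$ for a fixed vector $u$ and a constant $c>0$.

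Since $\lambda^0=0$ and $\inf r>0$, the independent estimates $\hat Q$ and $\hat V$ are finite and unbounded above. Thus $\hat A$ is unbounded in both directions, which forces $v^\top\psi_0(s,a)=0$ almost surely. Then $v^\top F(0)v=0$, contradicting Assumption 3. ∎
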